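\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{claim}[Theorem]{Claim}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\setlist{topsep=3pt,noitemsep}
\DeclareMathOperator\Prob{Prob}
\DeclareMathOperator\dist{dist}
\newcommand\eps{\varepsilon}
\newcommand\N{\mathbb N}
\newcommand\cA{\mathcal A}
\newcommand\cC{\mathcal C}
\newcommand\cD{\mathcal D}
\newcommand\cG{\mathcal G}
\newcommand\cI{\mathcal I}
\newcommand\cM{\mathcal M}
\newcommand\cR{\mathcal R}
\newcommand\cS{\mathcal S}
\newcommand\cU{\mathcal U}
\newcommand\cW{\mathcal W}

\begin{document}
\title{Security Profiles and Share Sizes\\ in Infinite Secret Sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Csirmaz characterized the infinite access structures having a measurable
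perfect scheme as the open sets, and those having a measurable ramp or weakly
ramp scheme as the $G_\delta$ sets of the Sierpi\'nski topology. We strengthen
this characterization. For a one-bit secret we determine exactly which
quadruples of families can occur in a single scheme as the coalitions that
have no information, have bounded information, cannot exclude a secret, and
cannot recover the secret. For real-valued secrets the last requirement alone
forces the structure to be $G_\delta$, which answers a question of Csirmaz.
When the participants are the positive integers, every $G_\delta$ structure
has a ramp scheme for a one-bit secret in which participant $t$ gets $2^t$
bits. In total size this is optimal in the worst case up to a constant factor
depending on the scheme, even if unqualified sets are only required not to
recover the secret. Finally, we show that the published equivalence with
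Hilbert-space programs fails on every uncountable set of participants, and
determine the Banach spaces for which it holds.

\smallskip\noindent{\sl Classification:} 94A62, 60B05, 60G30, 46B03
\end{abstract}


\section{Introduction}

This paper is about secret sharing among infinitely many participants, where
recovering the secret may take infinitely many shares. Infinite secret domains
were studied in \cite{BS,CK}, and many schemes with infinitely many
participants are collected in \cite{DC}. The general theory is due to Csirmaz
\cite{Cs}. As he shows, it is meaningful only for measurable recovery
functions, and we assume measurability throughout.

The main results of \cite{Cs} connect the security of a scheme to the
Sierpi\'nski topology on the subsets of participants. In a \emph{perfect}
scheme the shares of an unqualified set are independent of the secret. In a
\emph{ramp} scheme they change the probabilities of the secret by a bounded
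factor, the bound depending on the set. In a \emph{weakly ramp} scheme they
exclude no set of secrets of positive probability. By
\cite[Theorem~4.2]{Cs}, perfect schemes realize exactly the open structures.
According to \cite[Theorem~5.2]{Cs}, ramp schemes, weakly ramp schemes and
Hilbert-space programs each realize exactly the $G_\delta$ structures.

These theorems impose the same requirement on all unqualified sets. In a given
scheme, however, different coalitions meet different requirements. Adding the
weakest possible one, that the coalition does not recover the secret with
probability one, we get four nested families of coalitions, the
\emph{profile} of the scheme. In Section~\ref{sec:profile} we characterize the
profiles of schemes with a one-bit secret on an arbitrary set of participants.
The four families must contain the empty set and be closed, $F_\sigma$,
$F_{\sigma\delta}$ and $F_\sigma$, in this order, and there is no other
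restriction. For a one-bit secret, the characterizations of perfect, ramp and
weakly ramp structures are the cases where the first, second or third family
equals the fourth. A related result for finitely many participants is that of
Farr\`as, Hansen, Kaced and Padr\'o \cite{FHKP}, who prescribe the Shannon
information of every coalition.

Section~\ref{sec:ramp} strengthens both directions of the $G_\delta$ theorem.
Csirmaz asks \cite[Section~6]{Cs} whether further structures become realizable
when unqualified sets may exclude most secrets, as long as some uncertainty is
left. For real-valued secrets, which include his example, the answer is no. In
the other direction, the shares in the general ramp construction of \cite{Cs}
are collections of real numbers. We show that on the positive integers every
$G_\delta$ structure has a ramp scheme for one bit with \emph{finite} shares,
$2^t$ bits for participant $t$. For open structures finite shares were known:
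the evolving scheme of Komargodski, Naor and Yogev \cite{KNY} is perfect and
uses $2^{t-1}$ bits. Our construction, given in Section~\ref{sec:noise},
handles a countable intersection of open structures at twice that cost. It
also gives a converse to the generalized Chor--Kushilevitz theorem of
\cite{Cs}.

Section~\ref{sec:lower} contains the matching lower bound. Building on
\cite{Cs97}, Mazor \cite{Mazor} found a structure for which perfect schemes
give $2^{t-o(t)}$ bits in total to the first $t$ participants. We construct an
open structure which needs $\Omega(2^t)$ bits under the weakest security
requirement, with a constant that necessarily depends on the scheme. For
perfect schemes and any $\eps>0$ we get a structure which needs
$(1-\eps)2^t-1$ bits. The first bound has no finite counterpart. Finite ramp
schemes are the weakly private schemes of \cite{BF}, and by Beimel, Ishai,
Kushilevitz and Li \cite{BIKL} every structure on $n$ participants has one
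with shares of $O(n)$ bits.

In Section~\ref{sec:banach} we show that one part of \cite[Theorem~5.2]{Cs}
needs a correction: on every uncountable set there is an open structure with
no Hilbert-space program. We determine which Banach spaces can take the place
of the Hilbert space. The ramp schemes of \cite{Cs} are built from
Hilbert-space programs, so we prove everything we need from that theorem anew.
Section~\ref{sec:conclusion} closes with some open problems.


\section{Definitions}

We follow the terminology of \cite{Cs}, extended by one security requirement
and by the notion of the profile. We write $\N=\{1,2,\dots\}$,
$[t]=\{1,\dots,t\}$ and $[0]=\emptyset$. Bits are added modulo $2$, and
entropy is measured in bits.

\subsection{Families of coalitions}

Subsets of the set $P$ of participants are \emph{coalitions}. An \emph{access
structure} is a non-empty upward closed family $\cA\subset2^P$ whose members,
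the \emph{qualified} sets, have at least two elements. A participant $p$ is
\emph{important} if $B\cup\{p\}$ is qualified for some unqualified $B$.

Unless stated otherwise, $2^P$ carries the Sierpi\'nski topology. A family is
\emph{open} if it consists of all supersets of certain finite sets, its
\emph{generators}. Thus $\cC$ is \emph{closed} when a coalition is in $\cC$
exactly if all its finite subsets are. Countable intersections of open
families are $G_\delta$, countable unions of closed families are $F_\sigma$,
and countable intersections of $F_\sigma$ families are $F_{\sigma\delta}$.
Families of the last two kinds are downward closed.

In two proofs we use the \emph{Cantor topology} on $2^P$, the product of
discrete two-point spaces. It is compact Hausdorff, so its closed subsets obey
the Baire category theorem. Closed families are closed in the Cantor topology
too.

\subsection{Schemes and security requirements}

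A \emph{scheme} consists of a secret $\xi_s$ and shares $\xi_p$, $p\in P$.
They are random variables on a common probability space with values in
arbitrary measurable spaces. The range of $\xi_A=\langle\xi_p:p\in A\rangle$
has the product $\sigma$-algebra. The secret is assumed to be
\emph{non-degenerate}: $0<\Prob(\xi_s\in E)<1$ for some measurable $E$. The
coalition $A$ \emph{recovers} the secret if $h_A(\xi_A)=\xi_s$ almost surely
for some measurable function $h_A$.

\begin{Definition}\label{def:types}
The following conditions refer to a coalition $B$; the sets $U$ and $E$ run
over all measurable sets.
\begin{description}
\item[perfect.] $\xi_B$ and $\xi_s$ are independent.
\item[ramp.] For some $c=c_B\ge1$, the probability
$\Prob(\xi_B\in U,\,\xi_s\in E)$ is between $1/c$ and $c$ times
$\Prob(\xi_B\in U)\Prob(\xi_s\in E)$.
\item[weakly ramp.] $\Prob(\xi_B\in U,\,\xi_s\in E)>0$ whenever
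$\Prob(\xi_B\in U)>0$ and $\Prob(\xi_s\in E)>0$.
\item[minimally secure.] $B$ does not recover the secret.
\end{description}
A scheme of one of these types \emph{realizes} $\cA$ if all qualified sets
recover the secret and all unqualified sets satisfy the corresponding
condition.
\end{Definition}

The first three conditions are from \cite{Cs}; the last one formalizes
\cite[Definition~2.3]{DC}. Each implies the next. For the last implication,
if $h_B$ recovers the secret and $0<\Prob(\xi_s\in E)<1$, then $E$ and the
complement of $h_B^{-1}(E)$ violate the weakly ramp condition.

\begin{Definition}
The \emph{profile} of a scheme is $\langle\cI,\cR,\cW,\cM\rangle$, where the
four families consist of the coalitions satisfying the perfect, ramp, weakly
ramp and minimally secure condition, respectively.
\end{Definition}

\subsection{One-bit schemes}

In a \emph{one-bit scheme} the secret takes the values $0$ and $1$ with
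positive probabilities $p_0$ and $p_1$. Let $\nu_i^B$ be the distribution of
$\xi_B$ given $\xi_s=i$. For $c\ge1$ and $\delta\ge0$ put
\[
 \cD(c,\delta)=\{B\subseteq P:\ \nu_i^B(U)\le c\,\nu_{1-i}^B(U)+\delta
 \text{ for all measurable $U$ and } i=0,1\}.
\]
This is the inequality familiar from approximate differential privacy.

\begin{claim}\label{claim:D}
Every $\cD(c,\delta)$ is closed, and the profile is given by
\begin{align*}
 \cI&=\cD(1,0), & \cR&=\bigcup_n\cD(n,0),\\
 \cW&=\bigcap_k\bigcup_n\cD(n,1/k), & \cM&=\bigcup_n\cD(1,1-1/n),
\end{align*}
where $k$ and $n$ run over $\N$.
\end{claim}
\begin{proof}
Clearly $\cD(c,\delta)$ is downward closed. Suppose
$\nu_i^B(U)>c\,\nu_{1-i}^B(U)+\delta$. The measurable sets depending on
finitely many coordinates form an algebra generating the product
$\sigma$-algebra. Hence $U$ can be approximated by such a set in the measure
$\nu_0^B+\nu_1^B$ so well that the strict inequality remains true. Thus some
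finite subset of $B$ is outside $\cD(c,\delta)$, and the family is closed.

The distribution of $\xi_B$ is $\nu=p_0\nu_0^B+p_1\nu_1^B$. The first three
conditions of Definition~\ref{def:types} say that both $\nu_i^B$ are equal to
$\nu$, are within a constant factor of $\nu$, or have the same null sets as
$\nu$. Equivalently, $\nu_0^B$ and $\nu_1^B$ are in the same relation to each
other. This gives the formulas for $\cI$ and $\cR$.

If the null sets are the same and $f$ is the density of $\nu_i^B$ with respect
to $\nu_{1-i}^B$, then $\nu_i^B(U)\le n\,\nu_{1-i}^B(U)+\nu_i^B(f>n)$, and the
last term tends to zero. Conversely, if $B\in\bigcup_n\cD(n,1/k)$ for all $k$,
then a null set of one measure has measure at most $1/k$ under the other for
all $k$. This proves the formula for $\cW$.

Finally, $B$ recovers the secret exactly if $\nu_0^B(U)-\nu_1^B(U)=1$ for some
$U$. By the Hahn decomposition this difference attains its supremum, which is
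also the supremum of $\nu_1^B(U)-\nu_0^B(U)$. The formula for $\cM$ follows.
\end{proof}

Approximation in measure replaces here the approximation by projections of
\cite[Claim~2.7(d)]{Cs}, which is not valid in general: the eventually zero
sequences of fair bits form a null set whose finite projections are all full.


\section{Noisy copies give ramp schemes}\label{sec:noise}

In our schemes the dealer computes the shares from the secret bit $s$ and from
\emph{coins}, random bits independent of each other and of $s$. A coin is
either \emph{fair}, or is a \emph{noise coin} which equals $1$ with
probability $\eps$, where $0<\eps<1/2$. As in randomized response
\cite{Warner}, a coalition will learn copies of $s$ disturbed by noise coins.
Infinitely many copies reveal $s$, finitely many do not.

\begin{claim}\label{claim:flip}
Suppose a fixed set of coins contains $d<\infty$ noise coins, and flipping all
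coins in this set together with $s$ never changes $\xi_B$. Then
$B\in\cD(c,0)$ with $c=((1-\eps)/\eps)^d$.
\end{claim}
\begin{proof}
The flip maps the coin outcomes for which secret $i$ gives $\xi_B\in U$ onto
those for which secret $1-i$ does. Flipping any fixed set of fair coins
preserves the product measure, and flipping one noise coin changes the
probability of an event by a factor of at most $(1-\eps)/\eps$.
\end{proof}

\begin{Theorem}\label{thm:block}
Let $\emptyset\in\cC\subseteq\cG\subseteq2^P$, where $\cC$ is closed and $\cG$
is $F_\sigma$, and let $0<\eps<1/2$. There is a one-bit scheme
$\cS(\cC,\cG,\eps)$ in which
\begin{itemize}
\item[\upshape(a)] every $A\notin\cG$ recovers the secret;
\item[\upshape(b)] every $A\notin\cC$ can compute a bit, its \emph{guess},
which for either value of the secret is wrong with probability exactly $\eps$;
\item[\upshape(c)] every $B\in\cG$ satisfies the ramp condition, and every
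$B\in\cC$ satisfies the perfect condition.
\end{itemize}
If $P=\N$, we can also require that
\begin{itemize}
\item[\upshape(d)] participant $t$ gets $2^t$ bits, and a finite $A\notin\cG$
recovers the secret by a function $h_A$ which does not depend on $\cC$, $\cG$
and $\eps$.
\end{itemize}
\end{Theorem}
\begin{proof}
Write $\cG$ as an increasing union of closed families starting with $\cC$.
Their complements $\cU_0\supseteq\cU_1\supseteq\cdots$ are open and do not
contain the empty set, $\cU_0=2^P\setminus\cC$, and
$\bigcap_n\cU_n=2^P\setminus\cG$.

\medskip\noindent
\emph{Arbitrary $P$.}
Take noise coins $e_0,e_1,\dots$, and distribute $s+e_n$ according to $\cU_n$
by the usual additive method \cite{ISN,BL}. That is, for each finite
$F\in\cU_n$ fix a member $p_F\in F$. Give each other $p\in F$ a new fair coin
$z_{n,F,p}$, and give $p_F$ the bit
\begin{equation}\label{eq:additive}
   s+e_n+\sum\nolimits_{p\in F\setminus\{p_F\}}z_{n,F,p}.
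\end{equation}
A coalition in $\cU_n$ can compute $s+e_n$. For $n=0$ this is (b). A coalition
outside $\cG$ gets all of these bits. By the strong law of large numbers the
frequency of ones among them is $\eps$ if $s=0$ and $1-\eps$ if $s=1$, which
gives (a).

Let $B\notin\cU_N$. Flip $s$ and the coins $e_n$ with $n<N$. For $n\ge N$ no
finite $F\in\cU_n$ is a subset of $B$; for each such $F$ with $p_F\in B$, flip
$z_{n,F,p}$ for one $p\in F\setminus B$. The shares of $B$ do not change. When
$B\in\cC$ we can take $N=0$, and then no noise coin is flipped. Claims
\ref{claim:flip} and \ref{claim:D} give (c).

\medskip\noindent
\emph{The case $P=\N$.}
In the previous scheme a participant can be involved in infinitely many
$\cU_n$. We avoid this by letting each coalition work on only one $\cU_n$ at a
time.

Call the finite subsets of $\N$ \emph{nodes}. Let $m(\sigma)$ be the largest
element of the node $\sigma$, with $m(\emptyset)=0$, and for
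$\sigma\ne\emptyset$ let $\sigma^-=\sigma\setminus\{m(\sigma)\}$. The
\emph{initial segments} of a coalition $A$ are the nodes $A\cap[t]$, $t\ge0$.
We define \emph{checkpoints} by recursion. The empty node is a checkpoint. For
$\sigma\ne\emptyset$ let $a(\sigma)$ be the longest checkpoint among the
proper initial segments of $\sigma$, and let
\[
   \sigma\text{ be a checkpoint}
   \quad\Longleftrightarrow\quad \sigma\in\cU_{m(a(\sigma))}.
\]
Note that $a(\sigma)=\sigma^-$ if $\sigma^-$ is a checkpoint, and
$a(\sigma)=a(\sigma^-)$ otherwise. The dealer prepares the following bits:
\begin{itemize}
\item $r_\emptyset=s$; for $\sigma\ne\emptyset$, $r_\sigma$ is a fair coin if
$\sigma\in\cG$, and is $0$ otherwise;
\item $u_\sigma$ is $0$ if $\sigma$ is a checkpoint, and is a fair coin
otherwise;
\item $e_\tau$ is a noise coin for each checkpoint $\tau$.
\end{itemize}
For each of the $2^{t-1}$ nodes $\sigma$ with $m(\sigma)=t$, participant $t$
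gets two bits:
\[
 x_\sigma=r_\sigma+r_{\sigma^-},\qquad
 y_\sigma=\begin{cases}
   u_\sigma+r_{\sigma^-}+e_{\sigma^-}&\text{if $\sigma^-$ is a checkpoint,}\\
   u_\sigma+u_{\sigma^-}&\text{otherwise.}
 \end{cases}
\]
The bits $x_\sigma$ alone form essentially the scheme of \cite{KNY}.

Adding the $x$-bits of the non-empty initial segments of a node $\sigma$, its
members get $s+r_\sigma$. If $\sigma\notin\cG$, this sum is $s$, proving (d).
Now let $\sigma\ne\emptyset$ be a checkpoint and $\tau=a(\sigma)$. The
$y$-bits of the initial segments of $\sigma$ longer than $\tau$ add up to
$r_\tau+e_\tau$. The members of $\sigma$ also know $s+r_\tau$, so they can
compute $s+e_\tau$.

If $A\in\cU_0$, its shortest initial segment in $\cU_0$ is a checkpoint
$\sigma$ with $a(\sigma)=\emptyset$. So $A$ can compute $s+e_\emptyset$,
proving (b). Let $A\notin\cG$ be infinite, and let the checkpoint $\tau$ be an
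initial segment of $A$. As $A$ is in the open family $\cU_{m(\tau)}$, so are
all of its long enough initial segments. The shortest initial segment in
$\cU_{m(\tau)}$ which properly extends $\tau$ is a checkpoint $\sigma$ with
$a(\sigma)=\tau$. Thus $A$ can compute $s+e_\tau$ for an infinite sequence of
checkpoints $\tau$ which does not depend on the coins. The law of large
numbers completes the proof of (a).

For (c) let $B\notin\cU_N$. Flip $s$ together with
\begin{itemize}
\item $r_\sigma$ for all non-empty nodes $\sigma\subseteq B$;
\item $u_\sigma$ for all non-empty nodes $\sigma\subseteq B$ with
$m(a(\sigma))\ge N$;
\item $e_\tau$ for all checkpoints $\tau\subseteq B$ with $m(\tau)<N$.
\end{itemize}
These bits are indeed coins. A node $\sigma\subseteq B$ is outside $\cU_N$,
hence it is in $\cG$, and it is not a checkpoint if $m(a(\sigma))\ge N$. Only
finitely many noise coins are flipped, and none when $N=0$. By
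Claim~\ref{claim:flip} it remains to check that $x_\sigma$ and $y_\sigma$ do
not change when $m(\sigma)\in B$.

If $\sigma\not\subseteq B$, then $\sigma^-\not\subseteq B$ as well, and no
term of $x_\sigma$ or $y_\sigma$ is flipped. Let $\sigma\subseteq B$. Both
terms of $x_\sigma$ are flipped. Suppose $\sigma^-$ is a checkpoint. Then in
$y_\sigma$ the term $r_{\sigma^-}$ is flipped, and so is exactly one more:
$e_{\sigma^-}$ if $m(\sigma^-)<N$, and $u_\sigma$ otherwise. If $\sigma^-$ is
not a checkpoint, then $a(\sigma)=a(\sigma^-)$, so both or neither of
$u_\sigma$ and $u_{\sigma^-}$ are flipped. In all cases the sums are
unchanged.
\end{proof}


\section{Profiles realized by one-bit schemes}\label{sec:profile}

Claim~\ref{claim:D} bounds the topological complexity of each family in a
profile. We show that the families are subject to no further constraint apart
from being nested and non-empty.

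\begin{Theorem}\label{thm:profile}
For any set $P$ and families $\cI,\cR,\cW,\cM\subseteq2^P$ the following are
equivalent.
\begin{itemize}
\item[\upshape1.] $\langle\cI,\cR,\cW,\cM\rangle$ is the profile of a one-bit
scheme.
\item[\upshape2.] $\emptyset\in\cI\subseteq\cR\subseteq\cW\subseteq\cM$, the
family $\cI$ is closed, $\cR$ and $\cM$ are $F_\sigma$, and $\cW$ is
$F_{\sigma\delta}$.
\end{itemize}
When $P=\N$, such a profile belongs to a one-bit scheme with finite share
domains if and only if $\cR$ and $\cW$ have the same finite members. In that
case $2^t+\lceil\log_2(t+1)\rceil$ bits suffice for participant $t$.
\end{Theorem}
\begin{proof}
$1\Rightarrow2$: This follows from Claim~\ref{claim:D} and the remark after
Definition~\ref{def:types}.

\medskip\noindent
$2\Rightarrow1$: Choose closed families $\cC_k$ and $F_\sigma$ families
$\cG_k$ with
\begin{align*}
 \cI&=\cC_0\subseteq\cC_1\subseteq\cdots, & \textstyle\bigcup_k\cC_k&=\cR,\\
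 \cM&=\cG_0\supseteq\cG_1\supseteq\cdots, & \textstyle\bigcap_k\cG_k&=\cW.
\end{align*}
As $\cC_k\subseteq\cG_k$, Theorem~\ref{thm:block} provides the schemes
$\cS_k=\cS(\cC_k,\cG_k,1/(k+3))$. Padding the shares with zeros, we may assume
that they have the same share domains. Independently of the secret, the dealer
picks $K\ge0$ with $\Prob(K=k)=2^{-k-1}$, tells $K$ to every participant, and
runs $\cS_K$. We check the four families for a non-empty coalition $B$.

If $B\in\cI$, its shares have the same distribution under both secrets in
every $\cS_k$, hence also in the combined scheme. If $B\notin\cI$, the event
``$K=0$ and the guess is $0$'' is twice as likely under secret $0$ as under
secret $1$.

If $B\in\cR$, then $B\in\cC_N$ for some $N$, and $B\in\cG_k$ for all $k$. Its
two distributions are equal in $\cS_k$ for $k\ge N$, and are within some
factor $c_k$ of each other for $k<N$. In the combined scheme they are within
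the largest of these finitely many factors. If $B\notin\cR$, then $B$ has a
guess in every $\cS_k$. The event ``$K=k$ and the guess is $0$'' is $k+2$
times as likely under secret $0$ as under secret $1$, so the ramp condition
fails.

If $B\in\cW$, its two distributions have the same null sets in every $\cS_k$,
hence also in the combined scheme. If $B\notin\cW$, then $B$ recovers the
secret in some $\cS_k$. The event ``$K=k$ and the recovered value is $0$'' has
positive probability under secret $0$ and probability zero under secret $1$.

If $B\in\cM$, it does not recover the secret in $\cS_0$, which is run with
probability $1/2$. If $B\notin\cM$, it recovers the secret in every $\cS_k$,
and it knows $K$.

\medskip\noindent
\emph{Finite shares.} Two distributions on a finite set with the same null
sets are within a constant factor of each other. So with finite share domains
every finite member of $\cW$ is in $\cR$.

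Conversely, let $P=\N$ and suppose $\cR$ and $\cW$ have the same finite
members. The families $\{B:B\cap[k]\in\cW\}$ are closed, contain $\cW$,
decrease with $k$, and the first one is $2^P$. Intersecting $\cG_k$ with them,
we may assume that a finite $B\notin\cW$ is outside $\cG_k$ for all
$k\ge\max B$. Use the schemes $\cS_k$ with property (d), and tell participant
$t$ only $\min(K,t)$ instead of $K$. The shares have the stated size.

The new shares are functions of the old ones, so every security condition
which held still holds. We must check that those which failed still fail. This
is clear for an infinite coalition, which can compute $K$. Let $B$ be finite
and non-empty with largest element $m$. It can tell whether $K=0$ and whether
$K\ge m$. If $B\notin\cI$, the earlier argument applies. If $B\notin\cR$, or
equivalently $B\notin\cW$, then $h_B$ returns the secret whenever $K\ge m$.
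The event ``$K\ge m$ and $h_B$ returns $0$'' violates the weakly ramp, and
hence the ramp condition. If $B\notin\cM$, then $h_B$ returns the secret for
all values of $K$.
\end{proof}

As an example, let $P=\N$ and $\cI=\{\emptyset\}$. Let $\cR$ consist of the
finite sets, $\cW$ of the sets of density zero, and $\cM$ of all proper
subsets of $\N$. The family $\cW$ is $F_{\sigma\delta}$, since the condition
``$|B\cap[t]|\le t/k$ for all $t\ge n$'' is closed. So there is a scheme with
finite shares in which only the full set recovers the secret, and a coalition
has a positive chance of becoming certain of it exactly if it has positive
upper density.

Here $\cW$ is not $F_\sigma$. Indeed, if $\cC_n\subseteq\cW$ are closed, pick
a finite set $F_n\notin\cC_n$ of multiples of $2^n$. Then $\bigcup_nF_n$ has
density zero and is in no $\cC_n$. Thus the ramp and weakly ramp conditions
define different classes of families, although they realize the same access
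structures.


\section{Structures realized by ramp and minimally secure schemes}
\label{sec:ramp}

We now allow real-valued secrets. Through a Borel isomorphism between
$\mathbb R$ and $\{0,1\}^\N$ such a secret is identified with a sequence of
bits $s_1,s_2,\dots$. This covers secrets from any standard Borel space. A
coalition recovers the secret if and only if it recovers each $s_k$.

\begin{Theorem}\label{thm:ramp}
For an access structure $\cA$ on any set $P$ the following are equivalent.
\begin{itemize}
\item[\upshape1.] $\cA$ is $G_\delta$.
\item[\upshape2.] For every non-degenerate Borel distribution on $\mathbb R$,
$\cA$ is realized by a ramp scheme whose secret has this distribution.
\item[\upshape3.] $\cA$ is realized by a weakly ramp scheme.
\item[\upshape4.] $\cA$ is realized by a minimally secure scheme with a
real-valued secret.
\end{itemize}
If $P=\N$, the list can be continued by
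\begin{itemize}
\item[\upshape5.] $\cA$ is realized by a one-bit ramp scheme in which
participant $t$ gets $2^t$ bits.
\item[\upshape6.] Statement {\upshape2} holds with schemes in which every
unimportant participant $t$ gets $t2^t$ bits.
\end{itemize}
\end{Theorem}
\begin{proof}
Each of 2, 5 and 6 implies 3. We prove $3\Rightarrow4\Rightarrow1$, and that 1
implies 2, 5 and 6. Put $\cG=2^P\setminus\cA$.

\medskip\noindent
$3\Rightarrow4$: Replace the secret by the indicator of an event $\xi_s\in E$
of probability strictly between $0$ and $1$. The new scheme is weakly ramp,
hence minimally secure, and realizes $\cA$.

\medskip\noindent
$4\Rightarrow1$: If $s_k$ is almost surely constant, every coalition recovers
it. Otherwise the shares form a one-bit scheme with secret $s_k$, and by
Claim~\ref{claim:D} the coalitions recovering $s_k$ form a $G_\delta$ family.
The intersection of these countably many families is $\cA$.

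\medskip\noindent
$1\Rightarrow2$: Write $\cG=\bigcup_k\cC_k$ with closed families
$\emptyset\in\cC_1\subseteq\cC_2\subseteq\cdots$. Distribute $s_k$ by
$\cS(\cC_k,\cG,1/3)$, using new coins for each $k$. A qualified set recovers
all bits. Let $B\in\cC_N$. When the secret is $x=\langle x_k\rangle$, the
distribution $\nu_x$ of $\xi_B$ is a product measure whose $k$-th factor
depends on $x_k$ only. For $k\ge N$ the two possible factors are equal, and
for $k<N$ they are within a constant multiple of each other. Hence there is a
$c$ with $\nu_x\le c\,\nu_{x'}$ for all $x$ and $x'$. Averaging over one of
the two secrets gives
\[
   \tfrac1c\Prob(\xi_B\in U)\le\nu_x(U)\le c\Prob(\xi_B\in U).
\]
Integrating over $x\in E$ yields the ramp condition.

\medskip\noindent
$1\Rightarrow5$: Use $\cS(\{\emptyset\},\cG,1/3)$.

\medskip\noindent
$1\Rightarrow6$: In the proof of $1\Rightarrow2$ use schemes with property
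(d), and give an unimportant participant $t$ only the shares belonging to
$s_1,\dots,s_t$. Withholding shares preserves the ramp condition. The shares
of $s_k$ are withheld from finitely many participants, all unimportant.
Removing them one by one from a qualified set leaves it qualified, so the set
still recovers $s_k$.
\end{proof}

A scheme has \emph{infinitely many secrets} if its secret space can be split
into infinitely many measurable sets of positive probability. Generalizing
\cite{CK}, it is proved in \cite[Corollary~5.4]{Cs} that in a ramp scheme with
infinitely many secrets every important participant has at least continuum
many possible shares. By statement 6 this is the only obstacle.

\begin{Corollary}
An access structure on $\N$ is realized by a ramp scheme with infinitely many
secrets and finite share domains if and only if it is $G_\delta$ and has no
important participant. \qed
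\end{Corollary}

Finite shares need not exist when $P$ is uncountable, as the collision
argument of Kilian and Nisan (see \cite{KNY}) shows. Suppose a minimally
secure one-bit scheme with finite share domains realizes the $2$-threshold
structure. Run it twice independently, with secrets $0$ and $1$. The events
``$p$ gets the same share in both runs'' have positive probability, and any
two of them intersect in a null set. Thus $P$ is countable.


\section{Exponential shares are necessary}\label{sec:lower}

In statement 5 of Theorem~\ref{thm:ramp} the first $t$ participants get fewer
than $2^{t+1}$ bits altogether. We show that this order cannot be improved.
The entropy estimate is a variant of the one in \cite{Cs97}, and applying it
to all initial segments of the participants is Mazor's idea \cite{Mazor}. We
add ``locks'', which keep most subsets of $[t]$ unqualified, and a category
argument, which extracts a uniform amount of uncertainty from minimal
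security.

The entropy of a random variable is the supremum of the entropies of its
finite-valued measurable functions. If it is finite, the variable can be
treated as a discrete one.

\begin{Theorem}\label{thm:lower}
For each $d\in\N$ there is an open access structure $\cA$ on $\N$ with the
following properties.
\begin{itemize}
\item[\upshape(a)] For every minimally secure scheme with a real-valued secret
realizing $\cA$ there is a $\gamma>0$ such that $H(\xi_{[t]})\ge\gamma\,2^t$
for all large $t$.
\item[\upshape(b)] For every perfect scheme with a uniform one-bit secret
realizing $\cA$ we have $H(\xi_{[t]})\ge(1-2^{-d})\,2^t-1$ for all $t\in\N$.
\end{itemize}
\end{Theorem}
\begin{proof}
Cut $\{2,3,\dots\}$ into consecutive intervals $J_1,J_2,\dots$, where $J_t$
consists of a \emph{lock} $L_t$ of $t+d$ elements and of further elements
$b_{t,1},\dots,b_{t,2^t}$. All elements of $J_t$ are bigger than $t$. List the
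subsets of $[t]$ as $T_{t,1},\dots,T_{t,2^t}$ in order of non-increasing size,
so that none of them is contained in a later one. The generators of $\cA$ are
the sets
\[
    T_{t,i}\cup L_t\cup\{b_{t,i}\},\qquad t\in\N,\quad 1\le i\le2^t,
\]
and we call $t$ the \emph{level} of such a generator.

\medskip\noindent
(a) The unqualified sets form a non-empty closed subset of the Cantor space.
Each of them fails to recover some non-degenerate bit $s_k$ of the secret. By
Claim~\ref{claim:D} they are covered by the countably many closed families
$\cD(1,1-1/n)$ belonging to these bits. By the Baire category theorem there
are a bit $S=s_k$, an $n$, an unqualified $B^*$ and an integer $q$ such that
every unqualified $B$ with $B\cap[q]=B^*\cap[q]$ is in the family
$\cD(1,1-1/n)$ of $S$. Increasing $q$, we may assume that $q=\max J_j$ for
some $j$.

Let $p_0,p_1$ be the probabilities of the two values of $S$. If such a $B$
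guesses $S=0$ exactly when $\xi_B\in U$, it errs with probability
$p_0(1-\nu_0^B(U))+p_1\nu_1^B(U)\ge\min(p_0,p_1)/n$. The binary entropy of $x$
is at least $2\min(x,1-x)$, so $H(S\mid\xi_B)$ is at least twice the error of
the best guess. With $\delta=2\min(p_0,p_1)/n>0$ we get
\begin{equation}\label{eq:delta}
  H(S\mid\xi_B)\ge\delta
  \quad\text{if $B\notin\cA$ and $B\cap[q]=B^*\cap[q]$.}
\end{equation}

Fix $t>q$; then $t>j$. Write $T_i=T_{t,i}$ and
$B_i=L_t\cup\{b_{t,1},\dots,b_{t,i}\}$, with $B_0=L_t$. Call $i$ \emph{good}
if $T_i\cap[q]=B^*\cap[q]$ and $T_i$ contains no lock $L_\ell$ with $\ell>j$.
There are $2^{t-q}$ sets with the first property. For $\ell>j$ the lock
$L_\ell$ is disjoint from $[q]$, so at most a $2^{-\ell-d}$ fraction of these
sets contain it. Hence at least $(1-2^{-d})2^{t-q}$ indices are good.

The set $T_i\cup B_i$ is always qualified. We claim that for good $i$ the set
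$B=T_i\cup B_{i-1}$ is not. As $B\cap[q]=B^*\cap[q]$, and generators of level
at most $j$ are subsets of $[q]$, the set $B$ contains none of them. It
contains no generator of level $\ell>j$, $\ell\ne t$, since $L_\ell$ is
disjoint from $B_{i-1}$ and is not contained in $T_i$. A generator of level
$t$ inside $B$ would have an index $i'<i$ with $T_{i'}\subseteq T_i$, which
the ordering excludes. Thus (\ref{eq:delta}) applies to $B$.

We may assume that $Z=\xi_{[t]}$ has finite entropy. As $\xi_{T_i}$ is a
function of $Z$, for any random variable $Y$ the chain rule gives
\[
 H(Z,S\mid Y)=H(\xi_{T_i}\mid Y)+H(S\mid\xi_{T_i},Y)+H(Z\mid S,\xi_{T_i},Y).
\]
Change $Y$ from $\xi_{B_{i-1}}$ to $\xi_{B_i}$. No term on the right
increases, and for good $i$ the middle term drops from at least $\delta$ to
zero. Adding up these decreases for $i=1,\dots,2^t$,
\[
  H(Z)+1\ge H(Z,S\mid\xi_{B_0})\ge\delta\,(1-2^{-d})\,2^{t-q}.
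\]
As $\delta$ and $q$ do not depend on $t$, this proves (a).

\medskip\noindent
(b) Now (\ref{eq:delta}) holds with $S=\xi_s$, $\delta=1$ and $q=0$. The rest
of the argument applies with $j=0$.
\end{proof}

The perfect scheme of \cite{KNY} gives at most $2^t-1$ bits to the first $t$
participants, so by (b) even its leading constant is optimal for general open
structures. In (a), on the other hand, $\gamma$ has to depend on the scheme.

\begin{claim}\label{claim:constant}
For each $n\in\N$, every $G_\delta$ access structure $\cA$ on $\N$ is realized
by a minimally secure one-bit scheme in which participant $t$ gets at most
$n+\lceil2^{t-n}\rceil$ bits.
\end{claim}
\begin{proof}
The dealer picks $T\subseteq[n]$ uniformly and tells it to everyone. If $T$ is
qualified, everyone gets the secret. Otherwise the members of $[n]\setminus T$
get the secret, the members of $T$ get nothing more, and the participants
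$n+1,n+2,\dots$, renumbered from $1$, get the shares of
$\cS(\{\emptyset\},\cG_T,1/3)$. Here $\cG_T$ is the $F_\sigma$ family of those
$B\subseteq\N\setminus[n]$ for which $B\cup T\notin\cA$.

If no member of a qualified set $A$ was given the secret, then
$A\cap[n]\subseteq T$. So $A\setminus[n]\notin\cG_T$, and $A$ recovers the
secret. An unqualified $B$ cannot recover it on the event $T=B\cap[n]$, which
has positive probability.
\end{proof}


\section{Structures realized by Banach-space programs}\label{sec:banach}

The Hilbert-space programs of \cite{Cs} extend the span programs of
\cite{KW}. Their definition makes sense in any Banach space.

\begin{Definition}
Let $X$ be a real Banach space. An \emph{$X$-program} is given by a target
vector $v\in X$ and sets $\varphi(p)\subseteq X$ for $p\in P$. Let $V_A$ be
the linear span of $\bigcup_{p\in A}\varphi(p)$. The program \emph{realizes}
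the family of those $A\subseteq P$ for which $v$ is in the closure of $V_A$.
\end{Definition}

This family is always $G_\delta$, being the intersection of the open families
$\{A:\dist(v,V_A)<1/n\}$. Whether the converse holds is decided by a single
structure. Split the infinite set $P$ into pairs $\{a_i,b_i\}$, $i\in\Gamma$.
The \emph{matching structure} is the open structure generated by these pairs.

\begin{Theorem}\label{thm:banach}
For an infinite set $P$ and a real Banach space $X$ the following are
equivalent.
\begin{itemize}
\item[\upshape1.] Every $G_\delta$ access structure on $P$ is realized by an
$X$-program.
\item[\upshape2.] The matching structure on $P$ is realized by an $X$-program.
\item[\upshape3.] There is a family of $|P|$ vectors $x_i\in X$ such that for
all finite linear combinations
\begin{equation}\label{eq:l1}
  \Big\|\sum\nolimits_i\lambda_ix_i\Big\|\ge\sum\nolimits_i|\lambda_i|.
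\end{equation}
\end{itemize}
\end{Theorem}
\begin{proof}
The implication $1\Rightarrow2$ is clear.

\medskip\noindent
$2\Rightarrow3$: For $T\subseteq\Gamma$ the coalition
$B(T)=\{b_i:i\in T\}\cup\{a_i:i\notin T\}$ is unqualified. So the sets
$\{T:\dist(v,V_{B(T)})\ge1/n\}$ cover $2^\Gamma$. They are closed in the
Cantor topology, since a distance below $1/n$ is witnessed by finitely many
participants. By the Baire category theorem one of them has an interior point.
That is, there are an $n$, a finite $\Gamma_0\subseteq\Gamma$ and
$T_0\subseteq\Gamma_0$ such that $\dist(v,V_{B(T_0\cup T)})\ge1/n$ for every
$T\subseteq\Gamma'=\Gamma\setminus\Gamma_0$. By the Hahn--Banach theorem there
is a linear functional $w_T$ of norm at most $n$ which vanishes on
$V_{B(T_0\cup T)}$ and has $w_T(v)=1$.

As the pairs are qualified, for $i\in\Gamma'$ we can choose
$y_i\in V_{\{a_i\}}$ and $z_i\in V_{\{b_i\}}$ with
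$\|v-y_i-z_i\|\le1/(2n)$. If $i\notin T$, then $w_T(y_i)=0$. If $i\in T$, then
$w_T(z_i)=0$, and so $w_T(y_i)\ge1/2$.

We finish with Rosenthal's argument for independent sequences \cite{Ro}. In a
finite linear combination of the $y_i$ we may assume, changing all signs if
necessary, that the positive coefficients make up at least half of
$\sum|\lambda_i|$. With $T=\{i:\lambda_i>0\}$,
\[
  n\,\Big\|\sum\lambda_iy_i\Big\|\ge w_T\Big(\sum\lambda_iy_i\Big)
  \ge\frac14\sum|\lambda_i|.
\]
Thus the vectors $x_i=4ny_i$ satisfy (\ref{eq:l1}), and $|\Gamma'|=|P|$.

\medskip\noindent
$3\Rightarrow1$: We adapt the construction of \cite{Cs}. Let
$\cA=\bigcap_n\cU_n$ with open families $\cU_0\supseteq\cU_1\supseteq\cdots$
not containing the empty set, and fix $p_F\in F$ as in (\ref{eq:additive}).
From the given family select distinct vectors $v$, $e_n$ and $z_{n,F,p}$,
where $n\ge0$, $F\in\cU_n$ is finite and $p\in F\setminus\{p_F\}$. At most
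$|P|$ vectors are needed. Choose $\eta_n>0$ with $\eta_n\|e_n\|\to0$. The
target is $v$. Assign $z_{n,F,p}$ to $p$, and assign
\[
    v+\eta_ne_n-\sum\nolimits_{p\in F\setminus\{p_F\}}z_{n,F,p}
\]
to $p_F$. If $A\in\cA$, then $V_A$ contains all vectors $v+\eta_ne_n$, and
they converge to $v$.

Let $B\notin\cU_N$. Define a linear functional $w$ on the span of the selected
vectors, which are linearly independent by (\ref{eq:l1}). Put $w(v)=1$, and
$w(e_n)=-1/\eta_n$ for $n<N$. For each $n\ge N$ and finite $F\in\cU_n$ with
$p_F\in B$ put $w(z_{n,F,p})=1$ for one $p\in F\setminus B$. On all other
selected vectors let $w$ be zero. Then $w$ vanishes on $V_B$. The prescribed
values are bounded, so $w$ is continuous by (\ref{eq:l1}). Hence $v$ is not in
the closure of $V_B$.
\end{proof}

\begin{Corollary}\label{cor:hilbert}
Let $P$ be infinite.
\begin{itemize}
\item[\upshape(a)] An access structure on $P$ is $G_\delta$ if and only if it
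is realized by an $\ell^1(P)$-program.
\item[\upshape(b)] If $P$ is countable, the same holds for Hilbert-space
programs.
\item[\upshape(c)] If $P$ is uncountable, no Hilbert-space program realizes
the matching structure.
\end{itemize}
\end{Corollary}
\begin{proof}
The unit vectors of $\ell^1(P)$ satisfy (\ref{eq:l1}). By the Cauchy--Schwarz
inequality so do the vectors $2^te_t$, where $e_1,e_2,\dots$ is orthonormal.
This gives (a) and (b). In an uncountable family satisfying (\ref{eq:l1}) some
infinite subfamily is bounded, and so spans an isomorphic copy of $\ell^1$. A
Hilbert space, being reflexive, has no such subspace. Complex Hilbert spaces
are covered by viewing them as real ones and adding $\sqrt{-1}\,\varphi(p)$ to
$\varphi(p)$.
\end{proof}

Part (c) refutes the implication $4\Rightarrow1$ of \cite[Theorem~5.2]{Cs} for
uncountable $P$. The construction given there masks approximations $v_n$ of
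the target by orthonormal vectors $\bar e_\alpha$. A coalition holding
$v_n-\bar e_\alpha$ for infinitely many $\alpha$ can average the masks away.
In $\ell^1$ such averages do not become small.


\section{Conclusion}\label{sec:conclusion}

For real-valued secrets the class of realizable access structures stays the
same from ramp security down to the bare requirement that unqualified sets do
not recover the secret. The requirements come apart when they are applied to
the coalitions of a single scheme, and for one bit
Theorem~\ref{thm:profile} describes completely how. We do not know the
possible profiles for real-valued secrets. The weakly ramp condition then
involves sets $E$ of arbitrarily small probability, and the proof of
Claim~\ref{claim:D} does not apply. Is $\cW$ still $F_{\sigma\delta}$?

On the positive integers, the worst-case total size of the first $t$ shares
for a one-bit secret has order $2^t$ under each of the four requirements. For
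perfect schemes the best general constant is $1$, while for minimally secure
schemes it can be made arbitrarily small by Claim~\ref{claim:constant}. Can it
be made arbitrarily small for ramp schemes?

Finally, by Corollary~\ref{cor:hilbert} the structures on an uncountable set
which have a Hilbert-space program form a proper subclass of the $G_\delta$
structures. It would be interesting to have a combinatorial description of
this subclass.


\begin{thebibliography}{99}

\bibitem{BF}
Beimel, A.; Franklin, M.
\newblock Weakly-private secret sharing schemes.
\newblock In {\em TCC 2007}, LNCS 4392, pages 253--272. Springer, 2007.

\bibitem{BIKL}
Beimel, A.; Ishai, Y.; Kushilevitz, E.; Li, H.
\newblock Cryptography with weak privacy.
\newblock Cryptology ePrint Archive, Paper 2025/1978, 2025.

\bibitem{BL}
Benaloh, J.; Leichter, J.
\newblock Generalized secret sharing and monotone functions.
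\newblock In {\em CRYPTO '88}, LNCS 403. Springer, 1990.

\bibitem{BS}
Blakley, G.R.; Swanson, L.
\newblock Infinite structures in information theory.
\newblock In {\em CRYPTO '82}, pages 39--50.

\bibitem{CK}
Chor, B.; Kushilevitz, E.
\newblock Secret sharing over infinite domains.
\newblock {\em Journal of Cryptology}, 6(2):87--95, 1993.

\bibitem{Cs97}
Csirmaz, L.
\newblock The size of a share must be large.
\newblock {\em Journal of Cryptology}, 10(4):223--231, 1997.

\bibitem{Cs}
Csirmaz, L.
\newblock Infinite probabilistic secret sharing.
\newblock {\em Kybernetika}, 59(2):179--197, 2023. arXiv:1310.7423.

\bibitem{DC}
Dibert, A.; Csirmaz, L.
\newblock Infinite secret sharing -- Examples.
\newblock {\em Journal of Mathematical Cryptology}, 8(2):141--168, 2014.
arXiv:1310.7418.

\bibitem{FHKP}
Farr\`as, O.; Hansen, T.B.; Kaced, T.; Padr\'o, C.
\newblock On the information ratio of non-perfect secret sharing schemes.
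\newblock Cryptology ePrint Archive, Paper 2014/124, 2014.

\bibitem{ISN}
Ito, M.; Saito, A.; Nishizeki, T.
\newblock Secret sharing scheme realizing general access structure.
\newblock In {\em IEEE Globecom '87}, pages 99--102, 1987.

\bibitem{KW}
Karchmer, M.; Wigderson, A.
\newblock On span programs.
\newblock In {\em Structure in Complexity Theory Conference}, pages 102--111,
1993.

\bibitem{KNY}
Komargodski, I.; Naor, M.; Yogev, E.
\newblock How to share a secret, infinitely.
\newblock {\em IEEE Transactions on Information Theory}, 64(6):4179--4190,
2018. ECCC Report TR16-023.

\bibitem{Mazor}
Mazor, N.
\newblock A lower bound on the share size in evolving secret sharing.
\newblock In {\em ITC 2023}, LIPIcs 267, pages 2:1--2:9, 2023.

\bibitem{Ro}
Rosenthal, H.P.
\newblock A characterization of Banach spaces containing $\ell^1$.
\newblock {\em Proc. Nat. Acad. Sci. USA}, 71:2411--2413, 1974.

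\bibitem{Warner}
Warner, S.L.
\newblock Randomized response: a survey technique for eliminating evasive
answer bias.
\newblock {\em J. Amer. Statist. Assoc.}, 60:63--69, 1965.

\end{thebibliography}
\end{document}
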